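# A Short Proof of the Recovery Guarantee for Landmark Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof that Landmark Ordinal Embedding (LOE), an algorithm of Ghosh, Chen and Yue, recovers $n$ points in $\mathbb R^d$ from $\Omega(d^8 n\log n)$ noisy triplet comparisons. The original proof rests on four imported theorems: an entrywise bound for ranking, a spectral identity for distance matrices, and two perturbation bounds for multidimensional scaling. Our proof assumes none of them and uses only textbook linear algebra and concentration inequalities. For the same algorithm under the same conditions, it also lowers $d^8$ to $d^5$ and bounds the error of every point.

## 1 Introduction

Ordinal embedding seeks coordinates for a set of items when the only data are noisy answers to questions of the form "is $j$ or $k$ farther from $i$?". Fitting all the coordinates jointly is slow when there are many items. The LOE algorithm of Ghosh, Chen and Yue [7] instead ranks the items by their distance to each of $d+3$ landmarks, converts the rankings into distances, and applies landmark multidimensional scaling (LMDS) [6].

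The main theorem of [7] says that $\Omega(d^8n\log n)$ queries suffice for this procedure. Most of the work in its proof is done by results from three other papers [2, 5, 9]. We show that the whole argument, including what those results supply, fits in about three pages.

**Our contribution.** We treat each stage of the algorithm with one observation.

* *Ranking.* Delete the comparisons involving item $j$, fix its score at the true value, and refit. Strong convexity places the resulting vector close to the estimator in Euclidean norm. Since its $j$th coordinate is exact, this already bounds the error in coordinate $j$.
* *Recovering distances.* The least-squares system solved by LOE has a multiple of the identity as its normal matrix. Its error can therefore be read off entry by entry.
* *Embedding.* Up to a small additive error, LMDS applies a single $d\times d$ matrix $A$ to all the true points, and $AA^\top\approx I$ follows in one line. No perturbation theory for eigenvectors or pseudoinverses is needed.

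## 2 Related Work

**Ranking from pairwise comparisons.** The entrywise bound used in [7] is adapted from Chen, Fan, Ma and Wang [5], who run a leave-one-out argument along the iterates of gradient descent. Chen, Gao and Zhang [4] apply leave-one-out directly to the estimator, once a preliminary entrywise bound is available. They also use a box-constrained estimator that is shown to lie inside its box. We take the leave-one-out idea from [5] and the box from [4], but need neither iterates nor a preliminary entrywise bound. Obtaining Euclidean error bounds [11] and stability [3] from strong convexity is standard. Recent arguments for general comparison graphs [8, 13] take other routes, but under uniform sampling their bounds become small only at about $n\log^2 n$ and $n\log^3 n$ comparisons, respectively.

**Landmark MDS.** LMDS is due to de Silva and Tenenbaum [6]. Arias-Castro, Javanmard and Pelletier [2] analyze its two phases separately, and [7] combines their bounds with an inequality for pseudoinverses. As in the Procrustes bound of [2], we obtain the aligning orthogonal map from the singular value decomposition of a $d\times d$ matrix. We use that one matrix for both phases.

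**Ordinal embedding.** Jain, Jamieson and Nowak [9, Theorem 4] showed that the additive constant which triplets cannot detect is a second eigenvalue. They also note another proof by Tarazaga and Gallardo. Equation (A.6) below is their identity, with a shorter derivation. Anderton and Aslam [1] study a different landmark method. We know of no proof of the LOE guarantee other than the one in [7].

## 3 Problem Statement

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ satisfy $\sum_j x_j=0$, and put $D_{jk}=\|x_j-x_k\|^2$. A query $\langle i,j,k\rangle$ is answered "$j$ is farther" with probability $f(D_{ij}-D_{ik})$, where $f(t)=1/(1+e^{-t})$. Answers are independent. The error of an estimate is the Procrustes distance
$$\operatorname{dist}(\widehat X,X)=\min_Q\|\widehat X-QX\|_F,$$
where $Q$ ranges over orthogonal $d\times d$ matrices.

Fix $\ell=d+3\le n$ landmarks and label them $1,\dots,\ell$. LOE chooses them at random, and we condition on that choice. Let $z$ be their centroid, and put $y_j=x_j-z$ for $j\in[n]$ and $Y=[y_1,\dots,y_\ell]$. The geometry enters through two parameters,
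$$B\ge\max_{j,k}D_{jk}\qquad\text{and}\qquad \gamma=\lambda_d(Y^\top Y)>0,$$
where $\lambda_k$ denotes the $k$th largest eigenvalue. The statement to be proved is the following.

**Theorem 1** ([7, Theorem 4]). *Suppose $B=O(1)$ and $\gamma=\Omega(1)$. Given $\Omega(d^8n\log n)$ queries, LOE with $d+3$ landmarks achieves $\operatorname{dist}(\widehat X,X)/\sqrt{nd}=O(1)$ with probability $1-O(dn^{-5})$.*

The conditions on $B$ and $\gamma$ are implicit in [7]. Its proof treats $\|Y^\dagger\|=\gamma^{-1/2}$ and the radius of the landmarks as constants. It also invokes [5, Theorem 6], which requires the squared distances from each landmark to lie in an interval of bounded length. Together these bound $B$ and $1/\gamma$.

Recovery needs conditions of this kind. If the landmarks lie in a hyperplane, reflecting another point in it does not affect LOE's queries. Likewise, a fixed number of queries cannot distinguish $tX$ from $2tX$ as $t\to\infty$.

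## 4 Landmark Ordinal Embedding

### 4.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. Constants in $O(\cdot)$ depend only on $B$. We use the $\ell\times\ell$ matrices
$$J=\mathbf 1\mathbf 1^\top-I,\qquad H=I-\mathbf 1\mathbf 1^\top/\ell,\qquad E=(D_{ij})_{i,j\le\ell}.$$
The vector $D_j=(D_{ji})_{i\le\ell}$ lists the squared distances from item $j$ to the landmarks.

**Distances and inner products.** Expanding squares gives $D_j=\|y_j\|^2\mathbf 1+(\|y_i\|^2)_{i\le\ell}-2Y^\top y_j$. Since $Y\mathbf 1=0$, we obtain the classical identities
$$-\tfrac12H\,(D_j-E\mathbf 1/\ell)=Y^\top y_j,\qquad -\tfrac12HEH=Y^\top Y. \tag{4.1}$$
Also $\|y_j\|\le\sqrt B$ for all $j$, and hence $\gamma\le\|Y\|_F^2/d\le 4B$.

**Ranking.** Let $\theta^*\in\mathbb R^N$ be a score vector. For each $t\in[m]$, independently, draw a uniform pair $j_t<k_t$, set $a_t=e_{j_t}-e_{k_t}$, and observe $b_t\sim\mathrm{Bernoulli}(f(a_t^\top\theta^*))$. The regularized maximum likelihood estimator is
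$$\widehat\theta=\arg\min_\theta\ \frac\lambda2\|\theta\|^2+\sum_{t=1}^m L_t(\theta),\qquad L_t(\theta)=\log\big(1+e^{a_t^\top\theta}\big)-b_t\,a_t^\top\theta. \tag{4.2}$$
We allow any $0<\lambda\le B\sqrt{m\log N/N}$. Enlarging $B$ accommodates any constant factor.

This includes the choice in [7]. The value $\lambda\asymp\sqrt{N^3\log N/m}$ quoted there corresponds to the normalization of [5], which divides the log-likelihood by the number $m/\binom N2$ of comparisons per pair. For the plain sum (4.2) it becomes $\lambda\asymp\sqrt{m\log N/N}$. The original proof needs this conversion too. By stationarity, $\lambda|\widehat\theta_j|$ is at most the number of comparisons involving $j$, so the unconverted value would force $\widehat\theta\to0$ when $m\asymp N\log N$.

### 4.2 The Algorithm

We recall Algorithm 1 of [7], with LMDS written out. It makes $M=\ell m$ queries.

1. For each landmark $i$, query $\langle i,j,k\rangle$ for $m$ independent uniform pairs from $[n]\setminus\{i\}$ and compute (4.2). Let $R_{ji}$ be the estimated score of item $j$. Put $R_{ii}=0$ and $W=(R_{ij})_{i,j\le\ell}$.

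2. Let $\widehat\sigma\in\mathbb R^\ell$ be the least-squares solution of
$$s_i-s_j=W_{ij}-W_{ji}\quad(i<j),\qquad \sum_i s_i=-\frac1{\ell-1}\sum_{i\ne j}W_{ij}. \tag{4.3}$$

3. Let $S$ be the symmetric part of $W+J\operatorname{diag}(\widehat\sigma)$, and put $\widehat s=\widehat\sigma+\lambda_2(S)\mathbf 1$.

4. Let $\widehat E$ be the Frobenius projection of $W+J\operatorname{diag}(\widehat s)$ onto the closed convex cone of Euclidean distance matrices. Put $\widehat D_j=\widehat Ee_j$ for $j\le\ell$, and $\widehat D_j=(R_{ji}+\widehat s_i)_{i\le\ell}$ for $j>\ell$.

5. (LMDS.) Let $\widehat G=-\frac12H\widehat EH$. Let the diagonal matrix $\Lambda$ hold its $d$ largest eigenvalues, with orthonormal eigenvectors $V\in\mathbb R^{\ell\times d}$. Output
$$\widehat x_j=-\tfrac12\,T\,(\widehat D_j-\widehat E\mathbf 1/\ell),\qquad T=\Lambda^{-1/2}V^\top. \tag{4.4}$$

For a landmark $j$, formula (4.4) gives $T\widehat Ge_j=\Lambda^{1/2}V^\top e_j$, which is its position under classical scaling. Thus (4.4) describes both phases of LMDS.

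## 5 Theoretical Analysis

### 5.1 Sample Complexity

We state one lemma for each stage, followed by the theorem they imply. Only the first lemma involves probability. All proofs are in Appendix A.

**Lemma 2** (Ranking). *There is a constant $C_1=C_1(B)$ with the following property. If $N\ge3$, $\mathbf 1^\top\theta^*=0$, $\|\theta^*\|_\infty\le B$ and $m\ge C_1N\log N$, then with probability at least $1-4N^{-5}$,*
$$\|\widehat\theta-\theta^*\|_\infty=O\big(\sqrt{N\log N/m}\big).$$

**Lemma 3** (Distances). *Suppose some $s^*\in\mathbb R^\ell$ satisfies $|R_{ji}+s_i^*-D_{ji}|\le\epsilon$ for all $i\in[\ell]$ and $j\in[n]\setminus\{i\}$. Then, with $\delta=4\ell^2\epsilon$,*
$$\|\widehat E-E\|\le\delta\qquad\text{and}\qquad\max_{j\in[n]}\|\widehat D_j-D_j\|\le\delta. \tag{5.1}$$

**Lemma 4** (Embedding). *If (5.1) holds with $\delta\le\gamma$, then (4.4) is well defined and some orthogonal $Q$ satisfies*
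$$\max_{j\in[n]}\|\widehat x_j-Qy_j\|\le4\sqrt B\,\delta/\gamma.$$

**Theorem 5.** *There is a constant $C=C(B)$ with the following property. If $M\ge C\gamma^{-2}d^5n\log n$, then with probability $1-O(dn^{-5})$ some orthogonal $Q$ satisfies*
$$\max_{j\in[n]}\|\widehat x_j-Q(x_j-z)\|=O\left(\frac1\gamma\sqrt{\frac{d^5n\log n}{M}}\right). \tag{5.2}$$
*On the same event, $\operatorname{dist}(\widehat X,X)/\sqrt{nd}=O(1)$. If the output is recentered to have mean zero, this ratio is $O\big(\gamma^{-1}\sqrt{d^4n\log n/M}\big)$.*

Theorem 1 follows by taking $\gamma=\Omega(1)$, since $d^5\le d^8$. Recentering matters only for the last assertion, because LMDS places the origin at the centroid of the landmarks.

### 5.2 Comparison with the Original Proof

| Step | In [7] | Here |
|---|---|---|
| Entrywise ranking error | [5, Theorem 6], proved by following gradient descent and its leave-one-out copies | One inequality, (A.1), at two test points |
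| Least-squares shifts | Operator-norm estimates for the linear system | The explicit solution (A.4) |
| Additive constant | [9, Theorem 4], proved by inertia and interlacing | The quadratic form on $\mathbf 1^\perp$ |
| Embedding | Bounds from [2] for classical scaling, trilateration and pseudoinverses | One identity, (A.7) |

## 6 Conclusion

The recovery guarantee for LOE follows from strong convexity, an explicit least-squares solution, and the near-orthogonality of one small matrix. The algorithm is unchanged, so the running-time analysis of [7] still applies. We have not tried to optimize the exponent of $d$. Lemma 3 treats the ranking errors as adversarial, and using their independence across landmarks may lower it further.

## A Proof of Theorem 5

We use three standard concentration inequalities.

* **Chernoff.** A binomial variable with mean $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.
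* **Matrix Chernoff** [12]. Let $Z$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $2$, and let $\nu=\lambda_{\min}(\mathbb EZ)$. Then $\lambda_{\min}(Z)\ge\nu/2$ except with probability at most $p\,e^{-\nu/16}$.
* **Vector Hoeffding.** Let $v$ be a sum of $k$ independent random vectors, each of norm at most $\sqrt2$, and let $N\ge3$. Then $\|v-\mathbb Ev\|\le7\sqrt{k\log N}$ except with probability at most $N^{-6}$. Indeed, $\mathbb E\|v-\mathbb Ev\|\le\sqrt{2k}$, and by the bounded differences inequality [10] this norm exceeds its mean by $s$ with probability at most $e^{-s^2/(4k)}$.

### A.1 Proof of Lemma 2

Put $\mu=m/N$ and $\eta=\sqrt{(\log N)/\mu}$, so that $\lambda\le B\mu\eta$. Take $C_1\ge48$. Define
$$q(\theta)=\frac\lambda2\|\theta\|^2+\frac{\mu}{2N}(\mathbf 1^\top\theta)^2,\qquad \Phi=q+\sum_tL_t.$$
Adding a multiple of $\mathbf 1$ to $\theta$ changes no $L_t$, so $\mathbf 1^\top\widehat\theta=0$. Hence $\widehat\theta$ is also the unique minimizer of $\Phi$.

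Let $u$ minimize $\Phi$ over the box $K=\{\theta:\|\theta-\theta^*\|_\infty\le1\}$. It suffices to prove $\|u-\theta^*\|_\infty=O(\eta)$. For large $C_1$ this puts $u$ in the interior of $K$, and then $u=\widehat\theta$ by convexity.

**Strong convexity.** On $\mathbf 1^\perp$, the matrix $\mathbb E\,a_ta_t^\top$ is $2/(N-1)$ times the identity. By matrix Chernoff, $\sum_ta_ta_t^\top\succeq\mu I$ on $\mathbf 1^\perp$, except with probability $Ne^{-\mu/8}\le N^{-5}$. With $\kappa=f'(2B+2)$, we then have throughout $K$
$$\nabla^2\Phi\succeq\kappa\sum_ta_ta_t^\top+\frac\mu N\mathbf 1\mathbf 1^\top\succeq\kappa\mu I.$$
Optimality of $u$ gives $\langle\nabla\Phi(u),w-u\rangle\ge0$ for $w\in K$. Therefore
$$\kappa\mu\|w-u\|^2\le\langle\nabla\Phi(w),\,w-u\rangle\qquad\text{for all }w\in K. \tag{A.1}$$

**First test point.** Take $w=\theta^*$. The gradients $\nabla L_t(\theta)=(f(a_t^\top\theta)-b_t)\,a_t$ always have norm at most $\sqrt2$, and at $\theta^*$ they have mean zero. By vector Hoeffding, $\|\nabla\Phi(\theta^*)\|\le\lambda B\sqrt N+7\sqrt{m\log N}=O(\mu\eta\sqrt N)$, except with probability $N^{-6}$. So (A.1) gives
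$$\|u-\theta^*\|=O(\eta\sqrt N). \tag{A.2}$$
If $\sqrt N<6/\kappa$, this finishes the proof. Assume from now on that $\sqrt N\ge6/\kappa$.

**Second test point.** Fix $j\in[N]$, and let $I_j\subseteq[m]$ index the comparisons involving $j$. Its size is binomial with mean $2\mu$, so $|I_j|\le4\mu$ except with probability $N^{-6}$. Define
$$\Phi_j=q+\sum_{t\notin I_j}L_t,\qquad w=\arg\min\{\Phi_j(\theta):\theta\in K,\ \theta_j=\theta_j^*\},\qquad r=\frac{\|w-\theta^*\|}{\sqrt N}.$$
Let $u'$ be $u$ with its $j$th coordinate replaced by $\theta_j^*$. Optimality of $w$ gives $\langle\nabla\Phi_j(w),w-u'\rangle\le0$. Since $\partial_j\Phi_j=\partial_jq$, it follows that
$$\langle\nabla\Phi_j(w),w-u\rangle\le\partial_jq(w)\,(w_j-u_j).$$
Moreover, $|\partial_jq(w)|=|\lambda\theta_j^*+\frac\mu N\mathbf 1^\top(w-\theta^*)|\le\lambda B+\mu r$. Thus (A.1) yields
$$\kappa\mu\|w-u\|\le\lambda B+\mu r+\Big\|\sum_{t\in I_j}\nabla L_t(w)\Big\|. \tag{A.3}$$

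Condition on the set $I_j$ and on all comparisons outside it. This determines $w$. The comparisons in $I_j$ remain independent, and each matches $j$ with a uniform opponent $k\ne j$. Because $w_j=\theta_j^*$ and $f$ is $\frac14$-Lipschitz, the conditional mean of each summand in (A.3) has norm at most
$$\frac{\sqrt2}{4}\cdot\frac1{N-1}\sum_{k\ne j}|w_k-\theta_k^*|\le\frac{\sqrt2}{4}\cdot\frac{\|w-\theta^*\|}{\sqrt{N-1}}\le\frac r2.$$
By vector Hoeffding and $|I_j|\le4\mu$, the sum has norm at most $2\mu r+14\mu\eta$, except with probability $N^{-6}$. Dividing (A.3) by $\mu$, and then using the triangle inequality with (A.2), we get
$$\kappa\|w-u\|\le O(\eta)+3r\le O(\eta)+\frac3{\sqrt N}\|w-u\|.$$
Since $3/\sqrt N\le\kappa/2$, we conclude that
$$|u_j-\theta_j^*|=|u_j-w_j|\le\|u-w\|=O(\eta).$$
After a union bound over $j$, the total failure probability is at most $N^{-5}+(2N+1)N^{-6}\le4N^{-5}$. ∎

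### A.2 Proof of Lemma 3

Write $\operatorname{av}(\cdot)$ for the mean of the off-diagonal entries of a matrix, and put $\sigma=\operatorname{av}(E)$. The normal matrix of (4.3) is $(\ell I-\mathbf 1\mathbf 1^\top)+\mathbf 1\mathbf 1^\top=\ell I$, so
$$\widehat\sigma_i=\frac1\ell\sum_{j\le\ell}(W_{ij}-W_{ji})-\operatorname{av}(W). \tag{A.4}$$
For $i\ne j$, the entry $W_{ij}$ is within $\epsilon$ of $E_{ij}-s_j^*$. Let $\bar s$ be the mean of the entries of $s^*$. Since $E$ is symmetric, the first term of (A.4) is within $2\epsilon$ of $s_i^*-\bar s$. Also, $\operatorname{av}(W)$ is within $\epsilon$ of $\sigma-\bar s$. Hence $|\widehat\sigma_i-(s_i^*-\sigma)|\le3\epsilon$, and
$$|R_{ji}+\widehat\sigma_i-(D_{ji}-\sigma)|\le4\epsilon\qquad(i\in[\ell],\ j\ne i). \tag{A.5}$$
In particular, $\|S-(E-\sigma J)\|\le4(\ell-1)\epsilon$.

For $v\perp\mathbf 1$, identity (4.1) gives
$$v^\top(E-\sigma J)v=\sigma\|v\|^2-2\|Yv\|^2.$$
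This is at most $\sigma\|v\|^2$ on the hyperplane $\mathbf 1^\perp$. It equals $\sigma\|v\|^2$ on $\mathbf 1^\perp\cap\ker Y$, which has dimension at least $\ell-1-d=2$. By the Courant–Fischer theorem,
$$\lambda_2(E-\sigma J)=\sigma. \tag{A.6}$$

Weyl's inequality now gives $|\lambda_2(S)-\sigma|\le4(\ell-1)\epsilon$. Together with (A.5), this shows that $|R_{ji}+\widehat s_i-D_{ji}|\le4\ell\epsilon$ for all $j\ne i$, which proves the bound on $\widehat D_j$ for $j>\ell$. The projection in step 4 is nonexpansive and fixes $E$, so
$$\|\widehat E-E\|_F\le\|W+J\operatorname{diag}(\widehat s)-E\|_F\le4\ell^2\epsilon.$$
This proves the remaining bounds in (5.1). ∎

### A.3 Proof of Lemma 4

By (4.1) and (5.1), $\|\widehat G-Y^\top Y\|\le\delta/2\le\gamma/2$. Weyl's inequality gives $\lambda_d(\widehat G)\ge\gamma/2$. Thus $T$ is well defined, and
$$\|T\|^2\le2/\gamma,\qquad TH=T,\qquad T\widehat GT^\top=I.$$
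Put $A=TY^\top\in\mathbb R^{d\times d}$. Then
$$AA^\top-I=T\,(Y^\top Y-\widehat G)\,T^\top, \tag{A.7}$$
so every singular value $\alpha$ of $A$ satisfies $|\alpha-1|\le|\alpha^2-1|\le\delta/\gamma$. Replacing the singular values by $1$ gives an orthogonal matrix $Q$ with $\|A-Q\|\le\delta/\gamma$.

Multiplying the first identity in (4.1) by $T$ gives $Ay_j=-\frac12T(D_j-E\mathbf 1/\ell)$. Comparing this with (4.4) and using (5.1), we find $\|\widehat x_j-Ay_j\|\le\|T\|\delta$. Therefore
$$\|\widehat x_j-Qy_j\|\le\delta\sqrt{2/\gamma}+\sqrt B\,\delta/\gamma\le4\sqrt B\,\delta/\gamma,$$
where the last step uses $\gamma\le4B$. ∎

### A.4 Proof of Theorem 5

For each landmark $i$, let $s_i^*$ be the mean of $D_{ji}$ over $j\in[n]\setminus\{i\}$. Step 1 of LOE is the ranking problem on $N=n-1$ items with scores $D_{ji}-s_i^*$. These scores sum to zero and lie in $[-B,B]$. Since $\gamma\le4B$ and $\ell\le4d$, taking $C$ large ensures that $m=M/\ell\ge C_1N\log N$.

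By Lemma 2 and a union bound over the landmarks, the hypothesis of Lemma 3 holds with $\epsilon=O(\sqrt{dn\log n/M})$, with probability $1-O(dn^{-5})$. Hence (5.1) holds with
$$\delta=4\ell^2\epsilon=O\big(\sqrt{d^5n\log n/M}\big),$$
which is at most $\gamma$ when $C$ is large. Lemma 4 now gives (5.2).

Finally, put $h_j=\widehat x_j-Qy_j$, so that $\widehat x_j-Qx_j=h_j-Qz$. Lemma 4 gives $\|h_j\|\le4\sqrt B$. Also $\|z\|\le\sqrt B$, because $-z$ is the mean of $y_1,\dots,y_n$. Hence
$$\frac{\operatorname{dist}(\widehat X,X)}{\sqrt{nd}}\le5\sqrt{B/d}=O(1).$$
Recentering the output replaces $h_j-Qz$ by $h_j-\bar h$, where $\bar h$ is the mean of the $h_j$. Since $\sum_j\|h_j-\bar h\|^2\le\sum_j\|h_j\|^2$, the last assertion follows from (5.2). ∎
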